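\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ts}{{\theta^\star}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Fitting random graph models by their spectral density:\\ Kullback--Leibler consistency, bandwidth thresholds\\ and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random graph model can be fitted to a network by matching eigenvalue distributions. De Siqueira Santos, Fujita and Matias gave consistency theorems for the $\ell_1$ versions of this method, assuming a known limiting distribution that determines the parameter. They left open the original Kullback--Leibler version. We prove that it is strongly consistent under the same assumptions on the model, if the bandwidth $\sigma_n$ is fixed or decreases slowly. For Erd\H{o}s--R\'enyi graphs the exact condition is $n\sigma_n^4\to\infty$. We then treat the version in which the model's distribution is simulated. For graphs built from independent vertex variables, we prove finite-sample bounds that need no limiting distribution. They give consistency even when the limit does not determine the parameter, and they give the minimax rate $1/n$ in regular block models.

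\medskip\noindent\emph{Keywords:} random graphs, spectral density, model fitting, Kullback--Leibler divergence, minimax rates.
\end{abstract}

\section{Introduction}

An observed network is often treated as one draw from a random graph model. Common choices are the Erd\H{o}s--R\'enyi (ER) model, deterministic and stochastic block models (BM, SBM), geometric random graphs (GRG) and the Watts--Strogatz (WS) model. Their likelihoods differ widely and are sometimes intractable, so a fitting method that applies to all of them is useful.

Takahashi et al.\ \cite{TSFF} proposed such a method. It smooths the empirical spectral distribution (ESD) of the network with a Gaussian kernel and minimizes the Kullback--Leibler (KL) divergence to the spectral density of the model. The method is implemented in \emph{statGraph} \cite{SG}. Shore and Lubin \cite{SL} also compare observed and simulated spectra, to measure goodness of fit.

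The closest theoretical work is that of de Siqueira Santos, Fujita and Matias \cite[Section 5]{SFM}. They replace KL by the $\ell_1$ distance between smoothed densities or between cumulative distribution functions (CDFs). Their theorems assert convergence in probability of the estimator when the ESD has a weak almost sure limit $\mu_\theta$ in a fixed bounded set, the map $\theta\mapsto\mu_\theta$ is continuous and injective, and the parameter set is compact. No rate is given, and $\mu_\theta$ must be known exactly. They also argue that the KL procedure would need a stronger mode of convergence of the ESD. More is now known about limits and fluctuations of graph spectra \cite{MO,ZZ}, but we know of no later improvement of these estimation theorems.

This paper improves them in four ways.
\begin{enumerate}
\item Weak convergence is enough for the KL estimator, and the convergence of the estimator is almost sure. The two $\ell_1$ estimators do not need bounded support (Theorem~\ref{th:limit}).
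\item For ER graphs we find the critical bandwidths: $n^{-1/4}$ for KL, and $n^{-1}$, at the level of exponents, for $\ell_1$ (Theorem~\ref{th:sharp}). In particular the density theorem of \cite{SFM}, stated for any bandwidth tending to zero, needs a restriction on the bandwidth.
\item For the Monte Carlo procedure we prove finite-sample bounds under a vertex independence assumption, allowing a misspecified model (Theorem~\ref{th:mc}). Consistency then needs neither the existence nor the injectivity of the limit (Corollary~\ref{co:cons}).
\item We obtain rates for the $\ell_1$ estimator with fixed bandwidth, and for a variant based on integrated CDFs that has no bandwidth (Corollary~\ref{co:rate}). Under a regularity condition the rate is $\sqrt{\log n/n}$ in general and $1/n$ for deterministic block models. The first is optimal up to the logarithm, and the second is optimal.
\end{enumerate}

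Section~\ref{s:not} introduces the distances, and Section~\ref{s:esd} contains the facts about spectra, including two concentration inequalities. The estimators are defined in Section~\ref{s:fit} and analyzed in Section~\ref{s:cv}. Section~\ref{s:ex} applies the results to specific models. Sections~\ref{s:dis} and~\ref{s:con} discuss their scope and conclude.

\section{Notation and definitions}\label{s:not}

Graphs are simple and have $n\ge3$ vertices. We write $A$ for the adjacency matrix, $d_i$ for the degrees and $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues. Given a normalization $a=a_n>0$, put
\[
x_j=\lambda_j/a,\qquad \mu^G=\frac1n\sum_{j=1}^n\delta_{x_j}.
\]
The choice in \cite{TSFF,SFM} is $a=\sqrt n$, while $a=1$ suits sparse graphs. The ESD $\mu^G$ has mean zero and second moment $2|E(G)|/(na^2)$. We write $\mu(f)=\int f\,d\mu$ and denote weak convergence by $\Rightarrow$. The norm $\|\cdot\|_1$ refers to Lebesgue measure, and $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$. Constants $c,C>0$ do not depend on $n$.

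Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, where always $0<\sigma\le1$. Let $F_\mu$ be the CDF of $\mu$, and let $H_\mu(t)=\int(x-t)_+\mu(dx)=\int_t^\infty(1-F_\mu)$. We use four contrasts:
\begin{align*}
K_\sigma(\mu,\nu)&=\int(\phi_\sigma*\mu)\log\frac{\phi_\sigma*\mu}{\phi_\sigma*\nu},&
\rho_\sigma(\mu,\nu)&=\|\phi_\sigma*\mu-\phi_\sigma*\nu\|_1,\\
W_1(\mu,\nu)&=\|F_\mu-F_\nu\|_1,&
\zeta(\mu,\nu)&=\|H_\mu-H_\nu\|_1.
\end{align*}
The first is that of \cite{TSFF}, and the next two are those of \cite{SFM}. The third is the Wasserstein distance of order one, and the fourth is Zolotarev's distance of order two. With $W_2$ the quadratic Wasserstein distance,
\begin{equation}\label{basic}
e^{-t^2/2}|\mu(e^{it\cdot})-\nu(e^{it\cdot})|\le\rho_1\le\rho_\sigma\le W_1/\sigma,
\qquad \rho_\sigma^2\le2K_\sigma\le W_2^2/\sigma^2 .
\end{equation}
The first chain follows by taking Fourier transforms, because convolution contracts $\|\cdot\|_1$, and from $\|\phi_\sigma'\|_1\le1/\sigma$. The second follows from Pinsker's inequality and the joint convexity of KL. By \eqref{basic} and Scheff\'e's lemma, $\rho_1$ metrizes weak convergence.

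The last bound in the next lemma is Rio's inequality \cite{Rio98}; see \cite{BB} for its sharp form in every dimension. We include a short proof of the case we need.

\begin{lemma}\label{le:z}
Let $\mu,\nu$ be centered and finitely supported in an interval $I$. Then $\zeta(\mu,\nu)$ is the supremum of $\mu(f)-\nu(f)$ over all $f$ whose derivative is $1$-Lipschitz on $I$. Moreover $\sigma^2\rho_\sigma\le\zeta$ and $W_2^2\le4\zeta$.
\end{lemma}

\begin{proof}
The function $H_\mu-H_\nu$ vanishes outside $I$, and Taylor's formula gives $\mu(f)-\nu(f)=\int f''(H_\mu-H_\nu)$. This proves the first claim. It also proves the second, since $\|\phi_\sigma''\|_1\le\sigma^{-2}$.

Let $U$ and $V$ be the interiors of $\{F_\mu<F_\nu\}$ and $\{F_\mu>F_\nu\}$. Take $f'=\dist(\cdot,U^c)-\dist(\cdot,V^c)$, which is $1$-Lipschitz. Let $(Y,Y')$ be the quantile coupling of $\mu$ and $\nu$. The open interval between $Y$ and $Y'$ lies in $U$ if $Y>Y'$, and in $V$ if $Y<Y'$. In both cases $f(Y)-f(Y')\ge(Y-Y')^2/4$. Take expectations.
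\end{proof}

\section{Spectral distributions of random graph models}\label{s:esd}

We first recall two results on ER graphs. We then prove concentration inequalities for wider classes of models.

\subsection{Erd\H{o}s--R\'enyi model}

Fix the edge probability $p\in(0,1)$ and take $a=\sqrt n$. The limiting ESD has density
\[
f_R(x)=\frac2{\pi R^2}\sqrt{(R^2-x^2)_+},\qquad R=2\sqrt{p(1-p)}.
\]
Let $X=(A-\E A)/\sqrt n$ have eigenvalues $y_1\ge\dots\ge y_n$, with empirical measure $\mu^X$. Define $\gamma_j$ by $\int_{\gamma_j}^\infty f_R=(j-\frac12)/n$. Eigenvalue rigidity \cite{EYY}, in the form of \cite[Theorem 2.9]{BK}, gives for each $\delta>0$, almost surely for large $n$,
\[
|y_j-\gamma_j|\le n^{-2/3+\delta}\min(j,n+1-j)^{-1/3}\qquad(1\le j\le n).
\]
Hence the operator norm $\|X\|$ tends to $R$, and $W_1(\mu^X,f_R)=O(n^{-1+\delta})$.

Put $s=p/\sqrt n$. The matrix $A/\sqrt n+s\,\mathrm{Id}$ is $X$ plus a positive semidefinite matrix of rank one and norm $p\sqrt n$. Weyl's inequalities give $y_j\le x_j+s\le y_{j-1}$ for $j\ge2$, and
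\begin{equation}\label{weyl}
|x_1+s-p\sqrt n|\le\|X\|,\qquad\sum_{j\ge2}|x_j+s-y_j|\le2\|X\|.
\end{equation}
So $\mu^\G$ becomes $\mu^X$ after a translation by $s$, a move of one atom by $O(\sqrt n)$, and a transport of cost $O(1/n)$. It follows that, almost surely,
\begin{equation}\label{er}
\begin{gathered}
x_1\sim p\sqrt n,\qquad\max_{j\ge2}|x_j|\le R+o(1),\qquad W_1(\mu^\G,f_R)=O(n^{-1/2}),\\
\rho_\sigma(\mu^\G,f_R)\le\|f_R-f_R(\cdot-s)\|_1+2/n+O(n^{-1+\delta})/\sigma .
\end{gathered}
\end{equation}
We also use the gap estimate of Nguyen, Tao and Vu \cite[Theorem 2.7]{NTV}: for fixed $\delta>0$,
\begin{equation}\label{gap}
\max_{j<n}P(x_j-x_{j+1}\le n^{-1-\delta})\le n^{-\delta+o(1)}.
\end{equation}

\subsection{Vertex-independent models}

Call a random graph \emph{vertex-independent} if $A_{ij}=g_{ij}(\xi_i,\xi_j)$ for $i<j$, where the $g_{ij}$ are measurable and $\xi_1,\dots,\xi_n$ are independent variables in arbitrary spaces. Randomness attached to a pair $i<j$ can be stored in $\xi_j$. The class therefore contains all graphs with independent edges, SBMs, GRGs, and dense or sparse graphon models.

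Interlacing has been used to prove concentration of the ESD for test functions of bounded variation \cite{GL,BCC}. Wasserstein bounds for classical ensembles are surveyed in \cite{MM}. Here we must also control eigenvalues of order $n$, which carry a fixed share of the second moment. We do so by combining interlacing with the identity $\tr A^2=\sum_id_i$.

\begin{proposition}\label{pr:v}
Let $\G$ be vertex-independent and $\bar\mu=\E\mu^\G$. Let $q\ge\max(2,\log n)$ and $b\ge1$ satisfy $\|d_i\|_{L^q}\le ba^2$ for all $i$. Then
\[
\|\zeta(\mu^\G,\bar\mu)\|_{L^q}\le7b\sqrt{q/n},\qquad\|W_1(\mu^\G,\bar\mu)\|_{L^q}\le7b\sqrt{q/n}.
\]
For $a=\sqrt n$ one can always take $b=1$.
\end{proposition}

\begin{proof}
Put $\Delta=ba^2$ and $T_A(t)=\sum_j(\lambda_j-t)_+$. Then
\[
Y:=\|T_A-\E T_A\|_1=na^2\zeta(\mu^\G,\bar\mu),\qquad
\tilde Y:=\|T_A'-\E T_A'\|_1=naW_1(\mu^\G,\bar\mu).
\]
Let $A^{(i)}$ be $A$ with row and column $i$ set to zero. It does not depend on $\xi_i$. Put $h_i=T_A-T_{A^{(i)}}$.

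Both matrices have trace zero, so $h_i(t)=0$ for $|t|\ge n-1$. By Cauchy interlacing, almost everywhere, $h_i'\in\{0,1\}$ on $t<0$ and $h_i'\in\{-1,0\}$ on $t>0$. Thus $h_i$ is nonnegative, $1$-Lipschitz and unimodal with mode $0$. Also
\[
\int h_i=\tfrac12\big(\tr A^2-\tr(A^{(i)})^2\big)=d_i.
\]
It follows that $h_i(0)^2\le d_i$ and $|t|h_i(t)\le d_i$. Furthermore $\|h_i'\|_1=2h_i(0)\le2\sqrt{d_i}$ and $\int|t||h_i'|=d_i$. Since $d_i$ is an integer,
\[
\int(1+|t|)h_i^2\le2d_i^2,\qquad\int(1+|t|)(h_i')^2\le3d_i.
\]
The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives $\Var T_A(t)\le\sum_i\E h_i(t)^2$, and likewise for the derivatives. Since $\int_{|t|\le n-1}(1+|t|)^{-1}dt=2\log n$, the Cauchy--Schwarz inequality yields
\[
\E Y\le\Big(2\log n\int(1+|t|)\Var T_A(t)\,dt\Big)^{1/2}\le2\Delta\sqrt{n\log n},
\qquad\E\tilde Y\le\sqrt{6n\Delta\log n}.
\]

Replacing $T_A$ by $T_{A^{(i)}}$, with the centering unchanged, alters $Y$ by at most $d_i$ and $\tilde Y$ by at most $2\sqrt{d_i}$. The altered variables do not depend on $\xi_i$. So the Doob martingale differences of $Y$ and $\tilde Y$ along $\xi_1,\dots,\xi_n$ have $L^q$ norms at most $2\Delta$ and $4\sqrt\Delta$. Martingale differences $m_i$ satisfy $\|\sum m_i\|_{L^q}^2\le(q-1)\sum\|m_i\|_{L^q}^2$ for $q\ge2$ \cite{Rio09}. Hence $\|Y\|_{L^q}\le4\Delta\sqrt{nq}$ and $\|\tilde Y\|_{L^q}\le(4+\sqrt6)\sqrt{n\Delta q}$. Divide by $na^2$ and $na$.
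\end{proof}

\subsection{Independent edges and block models}

With independent edges we gain almost a factor $\sqrt n$. We follow Guionnet and Zeitouni \cite{GZ} in applying convex concentration to trace functions, and we keep track of how the Lipschitz constant of $T_A(t)$ decays with $|t|$.

\begin{proposition}\label{pr:e}
Let $\G$ have independent edges and let $a=\sqrt n$. Let $\hat\mu$ be the average ESD of $M\ge1$ independent copies of $\G$. For $q\ge1$,
\[
\|\zeta(\hat\mu,\bar\mu)\|_{L^q}\le C\sqrt{q/M}\;\frac{\log n}n.
\]
Suppose also that the edge probabilities are the off-diagonal entries of a symmetric matrix $B\in[0,1]^{n\times n}$ of rank at most $k$, with $k\ge1$. Then $\E\zeta(\mu^\G,\bar\mu)\le C\sqrt k/n$. The constant $C$ is absolute.
\end{proposition}

\begin{proof}
View $T_A(t)$ as a function of $(A_{ij})_{i<j}$ in the unit cube. With $\Pi$ ranging over orthogonal projections,
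\[
T_A(t)=\max_\Pi\tr\Pi(A-t)\quad(t>0),\qquad T_A(t)+nt=\max_\Pi\tr\Pi(t-A)\quad(t<0).
\]
So $T_A(t)$ is convex. It has a subgradient $\pm(2\Pi_{ij})_{i<j}$ of squared norm at most $2N_t$, where
\[
N_t=\#\{j:|\lambda_j|>|t|\}\le\min(n,n^2/t^2).
\]
The average of $M$ copies is therefore convex and Lipschitz with constant $\ell(t)=(2\min(n,n^2/t^2)/M)^{1/2}$. By Talagrand's inequality \cite[Theorem 7.12]{BLM}, it deviates from its median by more than $u$ with probability at most $4e^{-u^2/(4\ell(t)^2)}$. Its centered $L^q$ norm is thus at most $C\sqrt q\,\ell(t)$. Integrate over $|t|\le n$, use Minkowski's inequality, and divide by $n^2$.

For the second claim, the one-sided Efron--Stein inequality and the subgradient bound give $\Var T_A(t)\le2\E N_t$. Weyl's inequality for singular values gives $N_t\le k+t^{-4}\tr(A-B)^4$. The matrix $A-B$ has bounded entries, which are independent and centered above the diagonal. Expanding the trace gives
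\begin{equation}\label{four}
\E\tr(A-B)^4\le Cn^3.
\end{equation}
Therefore $n^2\E\zeta(\mu^\G,\bar\mu)\le C\int_0^n(k+\min(n,n^3/t^4))^{1/2}dt\le C\sqrt k\,n$.
\end{proof}

\section{Fitting a model}\label{s:fit}

We observe a graph $\G=\G_n$ and consider laws $P_\theta$, $\theta\in\Theta$, on graphs of the same size. For a contrast $D$, the estimator $\hat\theta=\hat\theta_n$ is any measurable minimizer of
\[
\theta\longmapsto D(\mu^\G,\nu_\theta).
\]
The algorithm of \cite{SFM} has two versions, which differ in the reference measure $\nu_\theta$.

In the \emph{analytic version}, $\nu_\theta$ is the limiting ESD $\mu_\theta$, and the minimum is over $\Theta$. This is the version covered by the theorems of \cite{SFM}.

In the \emph{Monte Carlo version}, the minimum is over a finite grid $\tilde\Theta\subset\Theta$. The reference $\nu_\theta=\hat\mu_\theta$ is the average ESD of $M\ge1$ independent graphs drawn from $P_\theta$. We write $\bar\mu_\theta=\E\hat\mu_\theta$, which depends on $n$.

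The simulated graphs have large eigenvalues that leave no trace in a weak limit. To describe them, for laws $P,Q$ on graphs of size $n$, put
\[
\kappa_j(P)=\E_P\,x_j/\sqrt n,\qquad\tau(P,Q)=\max_j\min_k|\kappa_j(P)-\kappa_k(Q)|.
\]
For $a=\sqrt n$ we have $\kappa_j=\E\lambda_j/n$. This is the scale on which graphon spectra are estimated; see for instance \cite{DLP}.

\section{Convergence properties}\label{s:cv}

\subsection{The analytic version}

Let $\Theta$ be a metric space and $\ts$ the true parameter. We assume that
\begin{equation}\label{id}
\mu_{\theta_k}\Rightarrow\mu_\ts\quad\text{implies}\quad\theta_k\to\ts.
\end{equation}
This holds if $\Theta$ is compact and $\theta\mapsto\mu_\theta$ is injective and weakly continuous. In particular it holds under the assumptions of \cite{SFM}.

\begin{theorem}\label{th:limit}
Assume \eqref{id}. Suppose that almost surely $\mu^{\G_n}\Rightarrow\mu_\ts$ and $|E(\G_n)|=O(na_n^2)$; the latter is automatic for $a_n=\sqrt n$. Then $w_n=W_1(\mu^{\G_n},\mu_\ts)\to0$ almost surely, and $r_n=\rho_1(\mu_{\hat\theta_n},\mu_\ts)$ satisfies the following bounds.
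\begin{enumerate}
\item[(a)] For $D=W_1$: $r_n\le2w_n$.
\item[(b)] For $D=\rho_{\sigma_n}$: $r_n\le2\rho_{\sigma_n}(\mu^{\G_n},\mu_\ts)\le2w_n/\sigma_n$.
\item[(c)] For $D=K_{\sigma_n}$, if all $\mu_\theta$ are supported in $[-\Lambda,\Lambda]$: $r_n\le2\sqrt{\Lambda w_n}/\sigma_n$.
\end{enumerate}
Whenever one of these bounds tends to zero almost surely, $\hat\theta_n\to\ts$ almost surely. This is so for every fixed bandwidth. There is also a deterministic $s_n\to0$ such that it is so for all $\sigma_n\in[s_n,1]$, even if $\sigma_n$ depends on the data.
\end{theorem}

\begin{proof}
The second moments of $\mu^{\G_n}$ are bounded, so weak convergence implies $w_n\to0$. We use only that $D(\mu^{\G_n},\mu_{\hat\theta})\le D(\mu^{\G_n},\mu_\ts)$. Parts (a) and (b) follow from this, the triangle inequality and \eqref{basic}.

For (c) we use the regularity of the logarithm of a Gaussian convolution, an idea also used in \cite{PW}. If $\nu$ is supported in $[-\Lambda,\Lambda]$, then
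\[
(\log(\phi_\sigma*\nu))'(y)=\frac{m_\nu(y)-y}{\sigma^2},\qquad
m_\nu(y)=\frac{\int x\,\phi_\sigma(y-x)\nu(dx)}{\int\phi_\sigma(y-x)\nu(dx)}\in[-\Lambda,\Lambda].
\]
The unbounded term does not depend on $\nu$. Hence $u=\log(\phi_\sigma*\mu_\ts)-\log(\phi_\sigma*\mu_{\hat\theta})$ is $2\Lambda/\sigma^2$-Lipschitz, and so is $\phi_\sigma*u$. All divergences below are finite by \eqref{basic}, and
\begin{align*}
0&\ge K_\sigma(\mu^{\G_n},\mu_{\hat\theta})-K_\sigma(\mu^{\G_n},\mu_\ts)=\mu^{\G_n}(\phi_\sigma*u)\\
&\ge\mu_\ts(\phi_\sigma*u)-2\Lambda w_n/\sigma^2=K_\sigma(\mu_\ts,\mu_{\hat\theta})-2\Lambda w_n/\sigma^2.
\end{align*}
Now \eqref{basic} gives (c).

If $r_n\to0$, then $\hat\theta_n\to\ts$ by \eqref{id}. Finally, choose increasing $n_k$ with $P(\sup_{n\ge n_k}w_n>k^{-3})\le2^{-k}$, and set $s_n=1/k$ for $n_k\le n<n_{k+1}$. By the Borel--Cantelli lemma, $w_n/s_n^2\to0$ almost surely.
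\end{proof}

For the $\ell_1$ estimator with $\sigma_n\to0$, the Gaussian may be replaced by any integrable kernel of integral one. The Fourier transform of the rescaled kernel then tends to $1$ pointwise, so $\rho_{\sigma_n}(\mu^{\G_n},\mu_\ts)\to0$ still implies consistency.

The next theorem shows that the condition $w_n/\sigma_n^2\to0$ from part (c) is exact for ER graphs. The model in it satisfies all the assumptions of \cite{SFM}.

\begin{theorem}\label{th:sharp}
Consider the analytic version for the ER model, with $a_n=\sqrt n$, $\Theta=[p_-,1/2]$ and $0<p_-<p^\star<1/2$. Let $\sigma_n\to0$ be deterministic.
\begin{enumerate}
\item[(a)] Let $D=K_{\sigma_n}$. If $n\sigma_n^4\to\infty$, then $\hat p_n\to p^\star$ almost surely. Otherwise $\hat p_n$ does not converge to $p^\star$ in probability.
\item[(b)] Let $D=\rho_{\sigma_n}$ and $\sigma_n=n^{-\gamma}$. If $\gamma<1$, then $\hat p_n\to p^\star$ almost surely. If $\gamma>1$, then $\hat p_n\to p_-$ in probability.
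\end{enumerate}
\end{theorem}

\begin{proof}
Both positive statements follow from Theorem~\ref{th:limit} and \eqref{er}. For the others, parametrize by the radius $R\in[R_-,1]$, with true value $R_\star$. Write $f_\star=f_{R_\star}$ and $g_R=\phi_\sigma*f_R$, and let $Z$ be standard normal. The densities $f_R$ are uniformly bounded and uniformly continuous in $(R,x)$. Hence $g_R-f_R\to0$ uniformly in $(R,x)$.

(a) Pass to a subsequence with $\sqrt n\,\sigma^2\le c$, and work on the event where \eqref{er} holds. The estimator minimizes
\[
L_n(R)=\frac1n\sum_j\psi_R(x_j),\qquad\psi_R(x)=-\E\log g_R(x+\sigma Z).
\]
We show that a slightly larger radius gains more from $x_1$ than it loses on the other eigenvalues.

The function $k(R)=\int f_\star\log(f_\star/f_R)$ is continuous on $[R_\star,1]$ and vanishes at $R_\star$. As $R\downarrow R_\star$, monotone convergence gives
\[
k'(R)=\frac2R-R\int\frac{f_\star(x)}{R^2-x^2}dx\longrightarrow\frac2{R_\star}-\frac2{\pi R_\star}\int_{-R_\star}^{R_\star}\frac{dx}{\sqrt{R_\star^2-x^2}}=0.
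\]
So we can fix $h>0$ with $R'=R_\star+3h\le1$ and $k(R')<hp^\star/c$. Then fix $\delta>0$ with
\[
k_\delta:=\int f_\star\log\frac{f_\star+\delta}{f_{R'}}<\frac{hp^\star}c.
\]
Choose $\eta\in(0,h)$ so that $g_R\le f_\star+\delta$ whenever $|R-R_\star|\le\eta$ and $n$ is large. The estimates below are uniform over these $R$.

Uniformly for $|x|\le R_\star+h$,
\[
\psi_R(x)\ge-\log(f_\star(x)+\delta)-o(1),\qquad\psi_{R'}(x)=-\log f_{R'}(x)+o(1).
\]
For the second relation, $f_{R'}$ is bounded below on $|y|\le R_\star+2h$. The event $|\sigma Z|>h$ contributes $o(1)$, because $|\log g_{R'}(y)|\le C+(|y|+1)^2/(2\sigma^2)$ everywhere. By \eqref{er},
\begin{equation}\label{bulk}
\frac1n\sum_{j\ge2}\big(\psi_R(x_j)-\psi_{R'}(x_j)\big)\ge-k_\delta-o(1).
\end{equation}

For $x_1$, the bound $g_R(y)\le\phi_\sigma((y-R_\star-h)_+)$ and Jensen's inequality give
\[
\psi_R(x_1)\ge\log(\sigma\sqrt{2\pi})+\frac{(x_1-R_\star-h)^2}{2\sigma^2}.
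\]
Let $m>0$ be the mass of $f_{R'}$ on $[R_\star+2h,R']$. Restrict the convolution defining $g_{R'}$ to this interval and apply Jensen's inequality to the logarithm. This gives
\[
\psi_{R'}(x_1)\le\log(\sigma\sqrt{2\pi}/m)+\frac{(x_1-R_\star-2h)^2+\sigma^2}{2\sigma^2}.
\]
Hence
\[
\frac{\psi_R(x_1)-\psi_{R'}(x_1)}n\ge\frac{h(x_1-1)}{n\sigma^2}-\frac Cn\ge\frac{hp^\star}c-o(1).
\]
Adding \eqref{bulk}, we get $L_n(R)>L_n(R')$ for all $|R-R_\star|\le\eta$ and large $n$. Along the subsequence, the estimator eventually stays outside this neighborhood.

(b) Let $\gamma>1$. The estimator maximizes the overlap $\Omega_n(R)=\int\min(\phi_\sigma*\mu^\G,g_R)$, since $\rho_\sigma=2-2\Omega_n$. Put $\omega=\sigma\sqrt{2(\gamma-1)\log n}$. The function $n^{-1}\phi_\sigma(\cdot-x_j)$ has mass at most $n^{-\gamma}=\sigma=o(\omega)$ outside $[x_j-\omega,x_j+\omega]$. Therefore, uniformly in $R$,
\[
\Omega_n(R)\le2n\omega\big(\mu^\G(f_R)+o(1)\big).
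\]
On $|x-x_j|\le\omega-\sigma$, the same function is at least $(2\pi)^{-1/2}e^{\omega/\sigma-1/2}$, which eventually exceeds every $g_R$. By \eqref{gap} with $\delta<\gamma-1$ and Markov's inequality, these intervals are disjoint after $o_P(n)$ of them are discarded. This gives the matching lower bound. So, uniformly in $R$,
\[
\frac{\Omega_n(R)}{2n\omega}=\mu^\G(f_R)+o_P(1)=\int f_1(x)f_\star(Rx)\,dx+o_P(1).
\]
The last integral is continuous and strictly decreasing in $R$. The maximizer therefore tends to $R_-$ in probability.
\end{proof}

\subsection{The Monte Carlo version}

In the next theorem $n$ is fixed, and the law $P$ of the observed graph need not belong to the model.

\begin{theorem}\label{th:mc}
Let $P$ and all $P_\theta$, $\theta\in\tilde\Theta$, be vertex-independent, and let $\bar\mu=\E_P\mu^\G$. Put $q=\log(n^2(1+M|\tilde\Theta|))$. Let $b\ge1$ satisfy $\max_i\|d_i\|_{L^q}\le ba^2$ under all these laws, and set
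\[
\varepsilon=20b\sqrt{q/n},\qquad\beta=\min_{\theta\in\tilde\Theta}\zeta(\bar\mu,\bar\mu_\theta).
\]
With probability at least $1-2n^{-2}$, the following hold simultaneously for all $\sigma\in(0,1]$.
\begin{enumerate}
\item[(a)] For $D=\zeta$, $D=W_1$ and $D=\sigma\rho_\sigma$,
\[
D(\bar\mu,\bar\mu_{\hat\theta})\le\min_{\theta\in\tilde\Theta}D(\bar\mu,\bar\mu_\theta)+4\varepsilon.
\]
\item[(b)] For $D=K_\sigma$,
\[
\sigma\rho_\sigma(\bar\mu,\bar\mu_{\hat\theta})\le7\sqrt{\beta+\varepsilon},\qquad
\tau(P,P_{\hat\theta})\le10\sqrt{\beta+\varepsilon}+4\sqrt{\log n/n}.
\]
\end{enumerate}
Suppose that all the laws have independent edges and $a=\sqrt n$. Then with $\varepsilon=C\sqrt q\,\log n/n$, part (b) holds, and part (a) holds for $D=\zeta$ and $D=\sigma^2\rho_\sigma$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{pr:v} and the bound $P(Y>e\|Y\|_{L^q})\le e^{-q}$ to each of the $1+M|\tilde\Theta|$ graphs. With probability at least $1-2n^{-2}$, every ESD is within $\varepsilon$ of its mean in both $\zeta$ and $W_1$. By convexity the same is true of each $\hat\mu_\theta$. We work on this event.

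For a metric $D$, the triangle inequality gives
\begin{equation}\label{oracle}
D(\bar\mu,\bar\mu_{\hat\theta})\le\min_{\tilde\Theta}D(\bar\mu,\bar\mu_\theta)+2D(\mu^\G,\bar\mu)+2\max_{\tilde\Theta}D(\hat\mu_\theta,\bar\mu_\theta).
\end{equation}
Since $\sigma\rho_\sigma\le W_1$, this proves (a).

For (b), let $K=K_\sigma(\mu^\G,\hat\mu_{\hat\theta})$. Compare $\hat\theta$ with a grid point attaining $\beta$. By \eqref{basic} and Lemma~\ref{le:z},
\begin{equation}\label{kl}
\sigma^2K\le2(\beta+2\varepsilon).
\end{equation}
The same inequalities give $\sigma\rho_\sigma\le2\sqrt\zeta$. Hence
\[
\sigma\rho_\sigma(\bar\mu,\bar\mu_{\hat\theta})\le2\sqrt\varepsilon+\sqrt{2\sigma^2K}+2\sqrt\varepsilon\le7\sqrt{\beta+\varepsilon}.
\]

Next we show that every observed eigenvalue is near a simulated one. Let $z$ be the distance from $x_j$ to the support of $\hat\mu_{\hat\theta}$, and suppose that $z>\sigma$. Let $\alpha$ and $\alpha'$ be the masses of $[x_j-\sigma,x_j+\sigma]$ under $\phi_\sigma*\mu^\G$ and $\phi_\sigma*\hat\mu_{\hat\theta}$. Then $\alpha\ge1/(2n)$ and $\alpha'\le e^{-(z-\sigma)^2/(2\sigma^2)}$. The data processing inequality gives
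\[
K\ge\alpha\log(\alpha/\alpha')+(1-\alpha)\log(1-\alpha)\ge\alpha\big(\log(\alpha/\alpha')-1\big).
\]
Thus $(z-\sigma)^2\le4n\sigma^2K+2\sigma^2\log(2en)$. By \eqref{kl},
\begin{equation}\label{near}
z/\sqrt n\le4\sqrt{\beta+\varepsilon}+4\sqrt{\log n/n},
\end{equation}
and this also holds if $z\le\sigma$.

It remains to replace eigenvalues by their means. Fix any of the observed or simulated graphs $G$, let $Q$ be its law, and let $\G'$ be a fresh sample from $Q$. We have $W_2^2(\mu^G,\mu^{\G'})=n^{-1}\sum_k(x_k-x_k')^2$. Averaging over $\G'$ and using Lemma~\ref{le:z},
\[
|x_k/\sqrt n-\kappa_k(Q)|\le2\big(\E\,\zeta(\mu^G,\mu^{\G'})\big)^{1/2}\le2\sqrt{2\varepsilon}\le3\sqrt\varepsilon .
\]
Apply this to the two eigenvalues compared in \eqref{near}. This gives the bound on $\tau$.

With independent edges, use Proposition~\ref{pr:e} for each single graph in place of Proposition~\ref{pr:v}. The proof of (b) used only $\zeta$, and $\sigma^2\rho_\sigma\le\zeta$.
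\end{proof}

To pass to the parameter, let $\G_n\sim P_\ts$ and make the following assumptions, with $L$ independent of $n$.
\begin{enumerate}
\item[(A1)] Each $P_\theta$ is vertex-independent, and $\|d_i\|_{L^q}\le Lqa_n^2$ for all $i$ and $q\ge1$. The degree bound is automatic for $a_n=\sqrt n$.
\item[(A2)] Samples from $P_\theta$ and $P_{\theta'}$ can be coupled so that, in expectation, they differ in at most $Lna_n^2|\theta-\theta'|$ edges.
\item[(A3)] The set $\Theta\subset\mathbb R^d$ is compact, $\tilde\Theta$ is an $n^{-2}$-net of it, and $M|\tilde\Theta|\le n^{O(1)}$.
\end{enumerate}

\begin{corollary}\label{co:cons}
Assume (A1)--(A3) and choose a row of the following table. The bandwidth may depend on the data.
\[
\begin{array}{lll}
D&\text{bandwidth}&S_n(\theta)\\\hline
W_1&\text{none}&\rho_1(\bar\mu_\ts,\bar\mu_\theta)\\
\rho_{\sigma_n}&\sigma_n\ge n^{-\gamma},\ \gamma<1/2&\rho_1(\bar\mu_\ts,\bar\mu_\theta)\\
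K_{\sigma_n}&\sigma_n\ge n^{-\gamma},\ \gamma<1/4&\rho_1(\bar\mu_\ts,\bar\mu_\theta)+\tau(P_\ts,P_\theta)\\
K_{\sigma_n}&\text{any }\sigma_n\in(0,1]&\tau(P_\ts,P_\theta)\\
\zeta&\text{none}&\zeta(\bar\mu_\ts,\bar\mu_\theta)
\end{array}
\]
If $\liminf_nS_n(\theta)>0$ for each $\theta\ne\ts$, then $\hat\theta_n\to\ts$ almost surely. With independent edges and $a_n=\sqrt n$, the third row holds for all $\gamma<1/2$.
\end{corollary}

\begin{proof}
Under the coupling in (A2), the Hoffman--Wielandt inequality gives
\[
\E\,\frac1n\sum_j(x_j-x_j')^2\le2L|\theta-\theta'|.
\]
So $W_1(\bar\mu_\theta,\bar\mu_{\theta'})$ and every $|\kappa_j(P_\theta)-\kappa_j(P_{\theta'})|$ are at most $C|\theta-\theta'|^{1/2}$. The same holds for $\zeta(\bar\mu_\theta,\bar\mu_{\theta'})$. Indeed, in Lemma~\ref{le:z} we may take $f'(0)=0$, so that $|f(x)-f(y)|\le|x-y|(|x|+|y|)/2$. The second moments are at most $L$ by (A1), and Cauchy--Schwarz applies.

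Consequently the functions $S_n$ are equicontinuous and $\beta=O(1/n)$. The minima of $W_1$ and $\sigma\rho_\sigma$ over the grid are also $O(1/n)$. We have $q=O(\log n)$ and $\varepsilon=O((\log n)^{3/2}n^{-1/2})$. With independent edges and $a_n=\sqrt n$, we have $\varepsilon=O((\log n)^{3/2}/n)$. In each case Theorem~\ref{th:mc} and the Borel--Cantelli lemma give $S_n(\hat\theta_n)\to0$ almost surely. If a subsequence of $\hat\theta_n$ tends to $\theta$, equicontinuity gives $\liminf_nS_n(\theta)=0$. Hence $\theta=\ts$, and compactness finishes the proof.
\end{proof}

If the limits $\mu_\theta$ exist and are distinct, then $\rho_1(\bar\mu_\ts,\bar\mu_\theta)\to\rho_1(\mu_\ts,\mu_\theta)>0$. The separation condition then holds in every row except possibly the fourth. It is thus implied by the injectivity assumption of \cite{SFM}, and Section~\ref{s:ex} shows that for KL and $\zeta$ it is strictly weaker.

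\begin{corollary}\label{co:rate}
Assume (A1)--(A3) with $a_n=\sqrt n$. Let $D=\zeta$, or $D=\rho_\sigma$ with $\sigma$ fixed. Suppose that
\begin{equation}\label{reg}
D(\bar\mu_\ts,\bar\mu_\theta)\ge c|\theta-\ts|-C/n\qquad(\theta\in\Theta).
\end{equation}
\begin{enumerate}
\item[(a)] Almost surely, $|\hat\theta_n-\ts|=O(\sqrt{\log n/n})$.
\item[(b)] If the edges are independent, then almost surely $|\hat\theta_n-\ts|=O((\log n)^{3/2}/n)$.
\item[(c)] For deterministic block models with a bounded number of blocks and $M\ge(\log n)^3$, we have $\E|\hat\theta_n-\ts|=O(1/n)$.
\end{enumerate}
The constants are uniform over values of $\ts$ for which \eqref{reg} holds with the same $c,C$.
\end{corollary}

\begin{proof}
Here $b=1$, $q=O(\log n)$, $\beta=O(1/n)$ and $D\le C\zeta$. Parts (a) and (b) follow from Theorem~\ref{th:mc}, \eqref{reg} and the Borel--Cantelli lemma. For (c), take expectations in \eqref{oracle}. Proposition~\ref{pr:e} gives $\E\zeta(\mu^\G,\bar\mu_\ts)=O(1/n)$ and
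\[
\E\max_{\tilde\Theta}\zeta(\hat\mu_\theta,\bar\mu_\theta)\le|\tilde\Theta|^{1/q}\,C\sqrt{q/M}\,\frac{\log n}n=O(1/n).\qedhere
\]
\end{proof}

\section{Illustration of the convergence theorems}\label{s:ex}

We use the Monte Carlo version with a grid as in (A3), and $a_n=\sqrt n$ except for the WS model. In each example, (A2) follows by using the same underlying uniform variables for all parameter values.

To check \eqref{reg} for $\zeta$, put $t_k(\theta)=n^{-k}\E_\theta\tr A^k$. Lemma~\ref{le:z}, applied to $x^k$ on $[-\sqrt n,\sqrt n]$, gives
\begin{equation}\label{cycles}
|t_k(\theta)-t_k(\ts)|\le k(k-1)\,\zeta(\bar\mu_\ts,\bar\mu_\theta)\qquad(k\ge2).
\end{equation}

\subsection{Erd\H{o}s--R\'enyi model}

On $\Theta=[0,1]$, the limit cannot distinguish $p$ from $1-p$. However, \eqref{four} gives $\E\|A-B\|=o(n)$. By Weyl's inequality, $\kappa_1\to p$ and the other $\kappa_j$ tend uniformly to zero. Hence $\tau(P_{p^\star},P_p)\to\min(p^\star,|p-p^\star|)$. The KL estimator is therefore strongly consistent at every $p^\star>0$, with any bandwidth.

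Now take $\Theta$ and $p^\star$ as in Theorem~\ref{th:sharp}. We check \eqref{reg} for $\rho_\sigma$. Expand $\E\tr X^k$ over closed walks, grouped by their pattern of repeated vertices. The number of patterns is at most the Bell number $\mathrm{Bell}(k)$. A contributing pattern uses every edge at least twice. It is either a tree with every edge used exactly twice, or it has at most $k/2$ vertices. Thus
\[
\Big|\E\mu^X(x^k)-\int x^kf_R\Big|\le k^2\,\mathrm{Bell}(k)/n.
\]
The series $\sum_kk^2\mathrm{Bell}(k)/k!$ converges. Also $\E\|X\|\le C$ uniformly in $p$, as for any symmetric matrix with independent centered entries bounded by $n^{-1/2}$ \cite[Section 4.4]{Ver}. With \eqref{weyl}, this gives, uniformly in $p$,
\[
|\bar\mu_p(e^{i\cdot})|=\chi(R)+O(1/n),\qquad\chi(R)=\int\cos(Rx)f_1(x)\,dx>0.
\]
We have $\chi'\le-c$ on $[R_-,1]$, and $R^2-R_\star^2=4(p-p^\star)(1-p-p^\star)$. So \eqref{basic} yields \eqref{reg}. With a fixed bandwidth and $M\ge(\log n)^3$, the Monte Carlo $\ell_1$ estimator of \cite{SFM} has mean error $O(1/n)$.

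\subsection{Block models}

Take two equal blocks, with edge probability $p_1$ within blocks and $p_0$ between them, and $\Theta=[0,1]^2$. This family is simulated in \cite{SFM} at $(p_0,p_1)=(0.2,0.7)$. Its limiting ESD is a semicircle law of variance $(p_0(1-p_0)+p_1(1-p_1))/2$ \cite{ACK}. The limit is constant along circles, so the theorems of \cite{SFM} do not apply.

Put $u=(p_1+p_0)/2$ and $v=(p_1-p_0)/2$, and suppose that $p_0^\star>0$ and $p_0^\star\ne p_1^\star$. The eigenvalues of $B/n$ are $u$, $v$ and $0$. As above, the limit of $\tau(P_\ts,P_\theta)$ vanishes only if $\{u^\star,v^\star\}\subset\{u,v,0\}$. Since $u^\star>v^\star$ are nonzero and $u\ge v$, this forces $\theta=\ts$. The KL estimator is strongly consistent with any bandwidth.

Counting edges and triangles gives $t_2=u+O(1/n)$ and $t_3=u^3+v^3+O(1/n)$. Also $|v^3-v^{\star3}|\ge\frac34v^{\star2}|v-v^\star|$. By \eqref{cycles}, condition \eqref{reg} holds for $\zeta$. Corollary~\ref{co:rate}(c) gives the rate $1/n$ for both parameters.

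For a stochastic block model, mark each vertex independently with unknown probability $\pi\in[0,1]$. Join two marked vertices with probability $p_1$ and any other pair with probability $p_0$, where $p_0\ne p_1$ are known. Then $t_2=p_0+(p_1-p_0)\pi^2+O(1/n)$. So \eqref{reg} holds for $\zeta$ at every $\pi^\star>0$, and the rate is $\sqrt{\log n/n}$.

These examples show that Corollary~\ref{co:rate} is sharp. Near interior parameters, the KL divergence between two ER laws or two BM laws is at most $Cn^2|\theta-\theta'|^2$. For the SBM it is at most $Cn|\pi-\pi'|^2$, even if the marks are observed. By Le Cam's two-point method \cite[Chapter 2]{Tsy}, no estimator based on the whole graph has a locally uniform rate better than $1/n$ in the first case, or $n^{-1/2}$ in the second.

\subsection{Geometric random graphs}

Draw $\xi_i$ independently and uniformly in $[0,1]^m$, and join points at distance at most $r\in[0,\sqrt m]$. The limiting ESD is $\delta_0$ for every $r$. Indeed, approximating the connection rule by a step function writes $A$ as a matrix of bounded rank plus one whose Frobenius norm is an arbitrarily small multiple of $n$.

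On the other hand, $t_2(r)=(1-1/n)P(|\xi_1-\xi_2|\le r)$. This probability is Lipschitz in $r$ and has a continuous positive derivative on $(0,\sqrt m)$. So \eqref{reg} holds for $\zeta$ at every interior $r^\star$. The radius is estimated at rate $\sqrt{\log n/n}$, although the limit contains no information about it.

\subsection{Watts--Strogatz graphs}

Fix $k\ge2$ and take $a_n=1$. Each vertex on a ring sends arrows to its next $k$ neighbors. Each arrow is independently redirected to a uniform vertex with probability $p\in[0,1]$. We forget directions, erase loops and merge repeated edges. This variant of WS is vertex-independent. Its degrees are stochastically bounded by $2k+\mathrm{Bin}(nk,1/n)$, so (A1) holds.

The ring has $n\binom k2$ triangles for large $n$. For $j=1,2,3$, there are $O(n^j)$ ways to place a triangle that uses $j$ redirected arrows, and each has probability $O(n^{-j})$. Hence
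\[
\bar\mu_p(x^3)\to3k(k-1)(1-p)^3.
\]
Nakkirt \cite{Nak} computed the third moment for the usual WS model. The fourth moments are bounded, since $\tr A^4\le\sum_id_i^3$. If $\rho_1(\bar\mu_{p^\star},\bar\mu_p)\to0$ along a subsequence, tightness and uniform integrability force the limiting third moments to agree. Then $p=p^\star$. So all four estimators are strongly consistent, with the bandwidth bounds in the second and third rows of Corollary~\ref{co:cons}. No description of the limiting ESD is needed; see \cite{MO} for what is known about it.

\subsection{Model selection}

Take finitely many models satisfying (A1)--(A3) with the same normalization. Place their parameter sets at mutual distance at least one in a common Euclidean space. The union satisfies (A1)--(A3), because by (A1) each graph has at most $Lna_n^2/2$ edges in expectation. If the separation condition of Corollary~\ref{co:cons} holds on the union, then almost surely the true model is selected for all large $n$.

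\section{Discussion}\label{s:dis}

The obstacle raised in \cite{SFM} is that convergence of the KL divergence requires more than weak convergence. Theorem~\ref{th:limit} avoids it because the estimator depends only on differences of divergences. In those differences, the quadratic contribution of the large eigenvalues cancels. The linear contribution remains, and it produces the threshold $n^{-1/4}$. Bandwidths of the customary order $n^{-1/5}$ lie on the consistent side.

In the Monte Carlo version the reference measure has large eigenvalues too, and they help to identify the parameter. For ER graphs with $\sigma_n=n^{-1/3}$, the KL estimator is inconsistent with the exact semicircle law. It is consistent with a single simulated graph per grid point.

The results have limits. Theorem~\ref{th:limit}(c) keeps the bounded support assumption of \cite{SFM}. Theorem~\ref{th:mc} requires vertex independence, so we do not obtain it for regular graphs, preferential attachment, or the WS rule that avoids repeated edges. Theorem~\ref{th:limit} has no independence requirement. We claim optimal rates only for $\zeta$ and for $\ell_1$ with fixed bandwidth, and not for KL. Finally, our contrasts use one bandwidth for both measures and integrate over the whole line. An implementation must keep the large eigenvalues to benefit from the bound on $\tau$.

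\section{Conclusions}\label{s:con}

The KL procedure of Takahashi et al.\ is strongly consistent under the model assumptions previously used for its $\ell_1$ substitutes, subject to a bandwidth condition that is exact for ER graphs. For vertex-independent models, simulation removes the need for a limiting spectral distribution. In regular block models, fitting the spectrum attains the same rate as the best estimator based on the entire graph.

\end{document}
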